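# How much spectral computation does Schatten-$p$ optimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schatten-$p$ optimizers obtain dimension-free rates by applying a full-rank spectral map at every step. We determine how much of this work is needed. For every $p\in(2,\infty]$ we find, up to logarithms, the best error that $n$ gradients and $T$ matrix–vector products can reach on smooth convex problems with heavy-tailed noise. For matrices with $d$ rows, $\tilde O(d)$ products in total, about the cost of one SVD, give the accelerated rate of SODA however long the run is. Smaller budgets cost a polynomial factor. The penalty in the smooth term disappears once $n\ge d$, while the penalty in the noise term remains at every horizon.

## 1 Introduction

Muon [Jordan et al., 2024] and its finite-$p$ relatives transform all singular values of a momentum matrix at each iteration. Pethick [2026] analyzed this family through the SODA framework. For an $L$-smooth convex objective with a minimizer at Schatten-$p$ distance $R$, and noise of level $\sigma$ in the dual norm, the error after $n$ steps is
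$$
O\!\left(\frac{LR^2}{n^{1+2/p}}+\frac{\sigma R}{n^{1/p}}\right).\tag{1}
$$
That work compares geometries by counting gradients, and finds that the preferred $p$ changes when their number passes the rank $d$.

The count treats the spectral map as free. A Euclidean step only adds matrices, whereas an SVD costs as much as $d$ matrix–vector products, so the method behind (1) spends about $nd$ products. Low-rank optimizers such as Dion [Ahn et al., 2025] lie between these extremes. We therefore ask:

> *What rate can be achieved with a given budget of matrix–vector products?*

Write $\beta=1-2/p$. For a budget $1\le T\le d$ over the whole run, the answer is, up to logarithms,
$$
\boxed{\;\epsilon(n,T)=\min\left\{LR^2,\ \frac{LR^2}{n^{1+2/p}}\Big(\frac{d}{n+T}\Big)^{\beta}+\frac{\sigma R}{n^{1/p}}\Big(\frac dT\Big)^{\beta/2}\right\},\;}\tag{2}
$$
and larger budgets give no further polynomial gain.

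**Contributions.**

(i) We give a method that attains (1), with absolute constants for all $p\in(2,\infty]$, while modifying at most $d$ singular values in expectation over the entire run. The same method attains the rest of (2).

(ii) We prove matching lower bounds for both terms of (2). They cover all methods built from linear combinations, matrix–vector products and outer products, with any memory, warm start or randomization.

(iii) We show that the threshold $n\approx d$ governs the need for spectral computation only in the deterministic case. Under heavy tails, order $d$ products are necessary at every horizon.

To our knowledge, this trade-off was not known for any $p>2$.

*Table 1. Guarantees after $n$ gradients. The last row is tight up to logarithms and the cap $LR^2$.*

| Method | Products in total | Smooth term | Noise term |
|---|---|---|---|
| SODA [Pethick, 2026] | $O(nd)$ | $LR^2n^\beta/n^2$ | $\sigma R/n^{1/p}$ |
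| Theorem 1, $\tau=d$ | $\tilde O(d)$ | $LR^2\min\{n,d\}^\beta/n^2$ | $\sigma R/n^{1/p}$ |
| Corollary 4 | $T\le d$ | $LR^2\big(\tfrac{nd}{n+T}\big)^\beta/n^2$ | $\sigma R\,(d/T)^{\beta/2}/n^{1/p}$ |

## 2 Method

We work in $\mathbb R^{d\times d'}$ with $d\le d'$. The variable is the displacement from the initialization, so methods start at $0$. We write $\|\cdot\|_p$ for the Schatten-$p$ norm; thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. Throughout, $p\in(2,\infty]$ and $1/p+1/q=1$.

The only spectral operation that we use is the following.

**Definition 1 (Trim).** A *trim* of $W$ at radius $r$ is a matrix $Z=W-C$ such that
$$
\text{(T1)}\ \ \|Z\|_\infty\le7r,\qquad\quad\text{(T2)}\ \ \langle C,Z-X\rangle\ge r^2\operatorname{rank}C\quad\text{whenever }\|X\|_\infty\le r.
$$

For example, one can reset each singular value above $3r$ to $2r$ and leave the others alone. Lemma A.1 computes a trim with $\tilde O(1+\operatorname{rank}C)$ products. Property (T2) lets each unit of rank be charged to a decrease in the distance to the solution.

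The method keeps buffers $z_0,\dots,z_J$ with radii $r_j$ and weights $w_j$, and it has a rank budget $\tau\in(0,d]$. Start from $x^0=z_j^0=0$, and set $z^k=\sum_jz_j^k$, $a_k=k+1$ and $\lambda_k=2/(k+2)$. For $k=0,\dots,n-1$,
$$
\begin{aligned}
y^k&=(1-\lambda_k)x^k+\lambda_kz^k,\qquad g^k=\text{stochastic gradient at }y^k,\\
W_j^k&=z_j^k-\eta a_kg^k/w_j,\\
z_j^{k+1}&=\begin{cases}\text{a trim of }W_j^k\text{ at radius }r_j&\text{if iteration }k\text{ is active},\\ W_j^k&\text{otherwise},\end{cases}\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1}.
\end{aligned}\tag{3}
$$
Iteration $k$ is *active* if $\eta a_k\|g^k\|_2/w_0>r_0$, or if an independent coin with bias $\min\{1,\tau/n\}$ comes up heads.

Without trims, (3) is the Euclidean accelerated method of Tseng [2008] and Lan [2012]. In the SODA template, this is the instance with primal extrapolation and no optimism.

### 2.1 Scale choices

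The geometry enters through the radii and weights. Given $\bar R>0$, set
$$
r_j=2^{j/\beta}\,\tau^{-1/p}\bar R,\qquad w_0=\frac1{\tau r_0^2},\qquad w_j=2^{pj}w_0\quad(j\ge1),\tag{4}
$$
and let $J$ be the least index with $r_J\ge\bar R/2$.

**Spectral geometry.** For $p=\infty$ we have $J=0$, so there is one buffer.

**Schatten-$p$ geometry.** For finite $p$, a solution may have a few large singular values and many small ones. Buffer $j$ is responsible for those near $r_j$, and buffers with larger radii take smaller steps. Since $\beta/p\le1/8$, we have $J\le\lceil\frac18\log_2d\rceil$. Three buffers suffice for $d\le2^{16}$.

## 3 Analysis

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which do not depend on $p$.

**Assumption 1 (Objective).** The function $f$ is convex, satisfies $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$, and has a minimizer with $\|x^\star\|_p\le R$.

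**Assumption 2 (Noise).** Conditionally on the past, $\xi^k=g^k-\nabla f(y^k)$ has mean zero and $\mathbb E\|\xi^k\|_q^q\le\sigma^q$.

The second assumption is the heavy-tailed moment condition in Remark 2 of Pethick [2026].

**Theorem 1 (Rate under a rank budget).** Suppose Assumptions 1 and 2 hold. Let $\bar R\ge2\max\{\|x^\star\|_p,\ \tau^{-\beta/2}\|x^\star\|_2\}$, and run (3) and (4) with
$$
1/\eta=14400\,L\bar R^2\min\{n,\tau\}^\beta+240\,\sigma\bar R\,n^{2-1/p}.
$$
Then
$$
\mathbb E[f(x^n)-f(x^\star)]\lesssim\frac{L\bar R^2\min\{n,\tau\}^\beta}{n^2}+\frac{\sigma\bar R}{n^{1/p}}.
$$
In expectation, the ranks of all corrections $C$ sum to at most $\tau$, and at most $5\tau$ iterations are active.

The choice $\bar R=2R(d/\tau)^{\beta/2}$ is always admissible. Taking $\tau=d$ recovers (1) with $\tilde O((n+d)dd')$ arithmetic outside the oracle, compared with $O(nd^2d')$ for an SVD at every step. If $x^\star$ has rank at most $\tau$, then $\bar R=2R$ is admissible, and (1) holds with that smaller budget.

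### 3.1 Lower bounds under a product budget

**Definition 2 ($(n,T)$-method).** A method stores matrices, left vectors and right vectors, starting from the zero matrix alone. It may

- query the oracle at a stored matrix and store the answer, at most $n$ times;
- store $Mv$ as a left vector or $M^\top u$ as a right vector, for a stored $M$ and any $u,v$, at most $T$ times;
- freely store linear combinations of stored objects of one kind, and outer products of a stored left and a stored right vector.

Its output $\hat x$ is a stored matrix. All coefficients and test vectors may be arbitrary randomized functions of the history.

This class contains momentum, weight decay, norm clipping, error feedback, and warm-started power or Krylov iterations. It also contains SVDs and Newton–Schulz steps, at $O(d)$ products each.

**Theorem 2 (Smooth term).** Let $n,T\ge1$, $\kappa=d/(n+\min\{T,d\})$ and $d'=\max\{d,n+1\}$. There is an $f$ satisfying Assumption 1 on which every $(n,T)$-method with exact gradients has
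$$
f(\hat x)-f(x^\star)\gtrsim\frac{LR^2}{\min\{p,\log(en)\}}\,\min\left\{1,\ \frac{\kappa^\beta}{n^{1+2/p}\log^2(e+\kappa)}\right\}.
$$

**Theorem 3 (Noise term).** Let $n,T\ge1$ and $d'=d$. There is an instance satisfying Assumptions 1 and 2 on which every $(n,T)$-method has, with probability at least $1/2$,
$$
f(\hat x)-f(x^\star)\gtrsim\min\left\{LR^2,\ \frac{\sigma R}{n^{1/p}}\Big(\frac d{\min\{T,d\}}\Big)^{\beta/2}\right\}.
$$

Both proofs use a useful direction $G$ of high rank that appears in the gradients only as $G+U$. The mask $U$ is small in the Schatten-$q$ norm but dominates $G$ in the Frobenius norm.

In Theorem 3 the mask is the typical value of the noise. It is balanced by an event too rare to be observed, so averaging cannot remove it. In Theorem 2 the masks come from the objective. They have a power-law spectrum, which defeats both cleaning a few of them thoroughly and cleaning all of them slightly.

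Let $\epsilon^\star(n,T)$ be the smallest error that $(n,T)$-methods can guarantee with probability $2/3$, for all $d'\ge d$ and all instances satisfying Assumptions 1 and 2.

**Corollary 4 (Minimax rate).** For all $n\ge1$ and $1\le T\le d$,
$$
\frac{\epsilon(n,T)}{\min\{p,\log(en)\}\log^2(ed)}\lesssim\epsilon^\star(n,T)\lesssim\epsilon(n,T)\log^2(ed).
$$
For $T>d$, the same bounds hold with $\epsilon(n,d)$ in place of $\epsilon(n,T)$.

## 4 Regimes

In this section we fix $p$, suppress logarithms, and consider errors well below $LR^2$.

### 4.1 Deterministic setting

Suppose a method spends $m\le d/n$ products per iteration, so that $T=mn$. The smooth term of (2) becomes
$$
\frac{LR^2}{n^2}\Big(\frac dm\Big)^{\beta}.
$$
This is the Euclidean rate with the dimension divided by $m$. A constant number of products per step gives no polynomial gain over Euclidean acceleration, while $d/n$ per step on average give the full Schatten-$p$ rate. The threshold $n\approx d$ is thus the horizon at which the required rank per step falls below one.

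### 4.2 Heavy-tailed noise

The noise term depends on $d/T$ rather than $d/(n+T)$, so a longer run does not remove its penalty. When this term dominates, accuracy $\epsilon$ takes
$$
n\asymp(\sigma R/\epsilon)^p\,(d/T)^{p/2-1}
$$
samples.

Consider the overtraining regime of Pethick [2026]. There $n\ge d$, the objective is $L_\infty$-smooth in the spectral norm, $\|x^\star\|_\infty\le R_\infty$, and $p$ is chosen conjugate to the moment exponent of the noise. Theorem 1 with $\tau=d$, $L=L_\infty$ and $R=d^{1/p}R_\infty$ gives
$$
\frac{L_\infty R_\infty^2\,d}{n^2}+\sigma R_\infty\Big(\frac dn\Big)^{1/p}.
$$
All but an expected fraction $5d/n$ of the iterations are plain Euclidean steps. The remaining spectral work cannot be dropped. The instance of Theorem 3 also lies in this class (Appendix A.4), so a budget $T\le d$ multiplies the second term by $(d/T)^{\beta/2}$.

*Table 2. Total number of products needed for the best possible rate.*

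| Setting | Horizon | Products needed | Penalty with budget $T$ |
|---|---|---|---|
| Deterministic | $n\ll d$ | $\tilde\Theta(d)$ | $(d/(n+T))^\beta$ |
| Deterministic | $n\gtrsim d$ | none | none |
| Noise dominates | every $n$ | $\tilde\Theta(d)$ | $(d/T)^{\beta/2}$ |

**Limitations.** The lower bounds concern Definition 2, which excludes entrywise nonlinearities such as those of Adam. Theorem 3 uses the heavy tails allowed by Assumption 2, and lighter tails may permit better rates. The method assumes convexity, exact arithmetic, and known $n,L,R,\sigma$. We have not optimized its constants or tested it on networks.

## 5 Related work

The rate (1) and the comparison of regimes are due to Pethick [2026]. The deterministic term was obtained earlier for uniformly convex geometries [d'Aspremont et al., 2018], and it matches the lower bound of Guzmán and Nemirovski [2015]. Our hard objective uses their chain of smoothed maxima as its outer structure. Hiding the mean of the noise in a rare event is also classical [Nemirovski and Yudin, 1983; Vural et al., 2022]. Recent lower bounds for Muon count gradients and concern stationarity [Hübler et al., 2026; Zhang and Lin, 2026], and Tao et al. [2026] separate Muon from SGD.

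The closest algorithmic work is that of Garber and Kretzu [2022]. They replace projections by separation steps, charge each step to a decrease in Euclidean distance, and observe that separation for the spectral ball needs one singular pair. We take this accounting from them. Mhammedi [2022] also works with separation oracles, and Mahdavi et al. [2012] use a single projection. These methods have Euclidean rates and examine the constraint at every iteration. Skipping an expensive step by a coin flip appears in ProxSkip [Mishchenko et al., 2022].

Lowering only the largest singular values has been proposed for weights [Newhouse et al., 2025] and for updates [Shumaylov et al., 2026; Yi, 2026]. Orth-Dion [Nakamori et al., 2026] analyzes fixed-rank updates in a Ky Fan geometry. Our splitting into buffers follows the $J$-method of real interpolation [Bergh and Löfström, 1976], and Lemma A.1 adapts the analysis of randomized subspace iteration [Halko et al., 2011].

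## 6 Conclusion

On smooth convex problems, the worst-case benefit of a Schatten-$p$ geometry costs about one SVD per run, and (2) gives the loss from spending less. Long deterministic runs need no spectral computation, whereas heavy tails require it at every horizon. Rates such as (1) therefore cannot by themselves justify orthogonalizing at every step. Such a justification must come from constants, hardware efficiency, or structure outside this model.

## A Proofs

### A.1 Preliminaries

Let $s_1(X)\ge s_2(X)\ge\cdots$ denote the singular values. Note that $\beta=2/q-1=1/q-1/p$. For $p=\infty$ we read $t^{1/p}$ as $1$, and $L^p$ norms as essential suprema. We use these standard facts.

- $\|X\|_p\le\|X\|_2\le(\operatorname{rank}X)^{\beta/2}\|X\|_p$.
- The Schatten-$p$ norms of disjoint diagonal blocks of $X$ have $\ell_p$ norm at most $\|X\|_p$. So do the Euclidean norms of the columns of $X$.
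- The squared Frobenius distance from $X$ to $\{\|\cdot\|_\infty\le t\}$ is $\sum_i(s_i(X)-t)_+^2$.
- A convex differentiable $f$ is $L$-smooth if and only if $f(x+\Delta)\le f(x)+\langle\nabla f(x),\Delta\rangle+\frac L2\|\Delta\|_p^2$ for all $x,\Delta$.

For a tuple $\mathbf X=(X_0,\dots,X_J)$, write $X=\sum_jX_j$ and $\mathcal E(\mathbf X)=\sum_jw_j\|X_j\|_2^2$. By (4),
$$
w_jr_j^2\ge1/\tau,\qquad 1/w_0=\bar R^2\tau^\beta,\qquad w_j=r_j^{p-2}/\bar R^p\quad(p<\infty).\tag{5}
$$

### A.2 Technical lemmas

**Lemma A.1 (Computing a trim).** For $\delta\in(0,1)$, there is a randomized routine within Definition 2 that always satisfies (T2) and satisfies (T1) with probability at least $1-\delta$. It uses $O((1+\operatorname{rank}C)\log(ed/\delta))$ products.

*Proof.* For any orthogonal projector $\Pi$, take an SVD $\Pi W=\sum_i\tilde s_iu_iv_i^\top$ and set
$$
C=\sum_{\tilde s_i>3r}(\tilde s_i-2r)u_iv_i^\top.
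$$
Each index in this sum has $u_i^\top Zv_i=2r$ and $u_i^\top Xv_i\le r$, which gives (T2). Also $\|Z\|_\infty^2\le9r^2+\|(I-\Pi)W\|_\infty^2$. Thus (T1) holds if $\|(I-\Pi)W\|_\infty\le6r$.

Let $A=WW^\top$ and $t=\lceil\log_2(5d^4/\delta^2)\rceil$, and draw one standard Gaussian $d\times d$ matrix. For $m=1,2,4,\dots$, capped at $d$, let $\Omega$ consist of its first $m$ columns and let $\Pi$ project onto the range of $A^t\Omega$. Stop when $s_m(\Pi W)\le3r$ or $m=d$. This takes $O(tm)$ products. The ranges are nested, so if $m>1$, the failed test at the previous size gives $\operatorname{rank}C\ge m/2$.

If $m=d$, then $\Pi W=W$ almost surely. Otherwise, work in an eigenbasis of $A$. Split $\Omega$ into its top $m$ rows $\Omega_1$ and the rest $\Omega_2$, and put $\Gamma=1+\|\Omega_2\Omega_1^{-1}\|_\infty$.

The matrix $I-\Omega\Omega_1^{-1}[I\ 0]$ has norm at most $\Gamma$, and its top $m$ rows vanish. Since $(I-\Pi)A^t\Omega=0$, we get $\|(I-\Pi)A^t\|_\infty\le\Gamma s_{m+1}(W)^{2t}$. Jensen's inequality gives $(u^\top Au)^t\le u^\top A^tu$ for unit $u\in\ker\Pi$, and hence
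$$
\|(I-\Pi)W\|_\infty\le\Gamma^{1/(2t)}s_{m+1}(W).
$$

We may now assume $s_m(W)>0$. For unit $v$ in the range of $\Omega$, the moments $\mu_i=v^\top A^iv$ are log-convex and satisfy $\mu_{2t}\ge s_m(W)^{4t}/\Gamma^2$. The Rayleigh quotient of $A$ at $A^tv$ is therefore
$$
\mu_{2t+1}/\mu_{2t}\ge\mu_{2t}^{1/(2t)}\ge\Gamma^{-1/t}s_m(W)^2.
$$
Thus $s_m(\Pi W)\ge\Gamma^{-1/(2t)}s_m(W)$, and at termination $\|(I-\Pi)W\|_\infty\le3r\,\Gamma^{1/t}$.

The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|N(0,1)|$, and there are at most $d^2$ such rows over all $m$. With probability at least $1-\delta$, all of them have norm at most $2d^2/\delta$ and the Gaussian matrix has Frobenius norm at most $2d/\delta$. Then $\Gamma\le2^t$, as required. ∎

**Lemma A.2 (Splitting across scales).**

(a) The minimizer splits as $x^\star=\sum_jx_j^\star$ with $\|x_j^\star\|_\infty\le r_j$ and $\mathcal E(\mathbf x^\star)\le5/4$.

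(b) Every tuple satisfies $\|X\|_2^2\le2\bar R^2\tau^\beta\mathcal E(\mathbf X)$.

(c) If $\|X_j\|_\infty\le14r_j$ for all $j$, then $\|X\|_p\le56\bar R\,\mathcal E(\mathbf X)^{1/p}$.

*Proof.* (a) Split the SVD of $x^\star$ according to the intervals $[0,r_0]$ and $(r_{j-1},r_j]$. By (5), the first piece contributes at most $1/4$. A singular value $s$ in piece $j\ge1$ has $r_j^{p-2}\le2^ps^{p-2}$. These pieces therefore contribute at most $2^p\|x^\star\|_p^p/\bar R^p\le1$.

(b) Apply Cauchy–Schwarz with $\sum_j1/w_j\le2/w_0$.

(c) The case $p=\infty$ is immediate. For finite $p$ and $t>0$, the pieces with $28r_j\le t$ sum to a matrix of spectral norm at most $t$, because the radii at least double. For the other pieces, the numbers $\theta_j=(28r_j/t)^{(p-2)/2}$ exceed $1$ and at least double with $j$. Cauchy–Schwarz gives
$$
\sum_i(s_i(X)-t)_+^2\le\Big\|\sum_{28r_j>t}X_j\Big\|_2^2\le2\sum_{28r_j>t}\theta_j\|X_j\|_2^2.
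$$
Integrating with the identity $s^p=\frac{p(p-1)(p-2)}2\int_0^\infty t^{p-3}(s-t)_+^2\,dt$ yields
$$
\|X\|_p^p\le2p(p-1)\sum_j(28r_j)^{p-2}\|X_j\|_2^2\le(56\bar R)^p\,\mathcal E(\mathbf X).\qquad∎
$$

Let $\mathbb E_k$ condition on everything before query $k$. Write $\Delta_j^k=z_j^{k+1}-z_j^k$ and $e_k=\mathbb E_k\mathcal E(\boldsymbol\Delta^k)$. The next lemma takes the place of uniform convexity.

**Lemma A.3 (Movement).** The iterates of (3) satisfy
$$
\big(\mathbb E_k\|\Delta^k\|_p^p\big)^{1/p}\le60\bar R\,n^{-1/p}(1+ne_k)^{1/2},
$$
$$
\mathbb E_k\|\Delta^k\|_p^2\le3600\bar R^2\min\{n,\tau\}^\beta\big(\tfrac1n+e_k\big).
$$

*Proof.* Let $D_j$ be $z_j^k$ minus its Frobenius projection onto $\{\|\cdot\|_\infty\le7r_j\}$. It is determined before query $k$. Let $\chi$ indicate that iteration $k$ is active, and set $X_j=\Delta_j^k+\chi D_j$. We claim that
$$
\|X_j\|_\infty\le14r_j,\qquad\mathcal E(\mathbf X)+\chi\,\mathcal E(\mathbf D)\le\mathcal E(\boldsymbol\Delta^k).
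$$
If $\chi=0$, this holds because $\|\Delta_j^k\|_2\le r_0$. If $\chi=1$, then $X_j$ is a difference of two points of the ball by (T1), and the second claim is the Pythagorean inequality for projections.

Lemma A.2(c) bounds the conditional $L^p$ norm of $\|X\|_p$ by $56\bar Re_k^{1/p}$. It remains to bound that of $\chi\|D\|_p$. If $\tau\ge n$, every iteration is active and $D=0$. Otherwise $\pi=\mathbb E_k\chi\ge\tau/n$ and $\mathcal E(\mathbf D)\le e_k/\pi$, so Lemma A.2(b) gives
$$
\pi^{1/p}\|D\|_p\le\sqrt2\,\bar R(\tau/\pi)^{\beta/2}e_k^{1/2}\le\sqrt2\,\bar R\,n^{-1/p}(ne_k)^{1/2}.
$$
Since $(ne_k)^{1/p}\le(1+ne_k)^{1/2}$, Minkowski's inequality proves the first bound. The second follows from the first when $n\le\tau$, and from Lemma A.2(b) when $n>\tau$. ∎

**Lemma A.4 (Masks prevent alignment).** Let $G,U_1,\dots,U_h$ be nonzero diagonal matrices with disjoint supports, where $G$ has $\rho$ nonzero entries, all equal. Let $\Pi$ be an orthogonal projector of corank at most $\rho/16$ such that
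$$
\sum_i\|U_i\Pi\|_2^{-2}\le\tfrac1{16}\|G\|_2^{-2}.
$$
Then $|\langle G,Y\rangle|\le\frac12\|G\|_2\|Y\|_2$ on the linear space
$$
\mathcal S=\big\{Y:\ Y\Pi\in\operatorname{span}\{(G+U_i)\Pi\}_{i\le h}\big\}.
$$

*Proof.* Write $Y\Pi=\sum_ic_i(G+U_i)\Pi$ and $c=\sum_ic_i$. The matrices $G\Pi$ and $U_i\Pi$ occupy disjoint rows, so $\|Y\|_2^2\ge\sum_ic_i^2\|U_i\Pi\|_2^2$. By Cauchy–Schwarz, $|c|\le\|Y\|_2/(4\|G\|_2)$. The claim follows from
$$
\langle G,Y\rangle=c\|G\Pi\|_2^2+\langle G(I-\Pi),Y\rangle,\qquad\|G(I-\Pi)\|_2\le\tfrac14\|G\|_2.\qquad∎
$$

**Lemma A.5 (Smoothed maximum).** For each $N\ge2$ there is a convex $\Psi:\mathbb R^N\to\mathbb R$ that is $O(\min\{p,\log N\})$-smooth in $\ell_p$ and satisfies $\max_it_i-\frac12\le\Psi(t)\le\max_it_i$. Its gradient is a probability vector, and $\partial_j\Psi(t)=0$ whenever $t_j\le\max_it_i-1$.

*Proof.* Let $s=\min\{p,2+\ln N\}$ and $s'=s/(s-1)$. Define $\Psi(t)=\max_\theta\{\langle\theta,t\rangle-\frac12\|\theta\|_{\ell_{s'}}^2\}$ over probability vectors $\theta$. The regularizer lies in $[0,\frac12]$ and is $(s-1)^{-1}$-strongly convex in $\ell_{s'}$. Hence $\nabla\Psi$ is the maximizer, and $\Psi$ is $(s-1)$-smooth in $\ell_s$. Moreover $\|\cdot\|_{\ell_s}\le e\|\cdot\|_{\ell_p}$.

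The partial derivatives of the regularizer lie in $[0,1]$, and the $j$th is positive if $\theta_j>0$. In that case optimality gives $t_j>t_i-1$ for every $i$. ∎

### A.3 Proof of Theorem 1

All iterates are bounded, since $\|z_j^k\|_\infty\le(7+k)r_j$. The expectations below are therefore finite. Let $A_k=(k+1)(k+2)/2$ and $f_k=f(x^k)-f(x^\star)$.

Since $x^{k+1}-y^k=\lambda_k\Delta^k$ and $A_k\lambda_k^2\le2$, smoothness and convexity give
$$
A_kf_{k+1}-A_{k-1}f_k\le a_k\langle g^k,z^{k+1}-x^\star\rangle-a_k\langle\xi^k,z^k-x^\star\rangle-a_k\langle\xi^k,\Delta^k\rangle+L\|\Delta^k\|_p^2.\tag{6}
$$

Let $C_j^k=W_j^k-z_j^{k+1}$ and $\nu_k=\sum_j\operatorname{rank}C_j^k$. For each $j$, we have $\eta a_kg^k=-w_j(\Delta_j^k+C_j^k)$. Take the inner product with $z_j^{k+1}-x_j^\star$ and sum over $j$. By (T2) and (5),
$$
\eta a_k\langle g^k,z^{k+1}-x^\star\rangle\le\tfrac12\mathcal E(\mathbf z^k-\mathbf x^\star)-\tfrac12\mathcal E(\mathbf z^{k+1}-\mathbf x^\star)-\tfrac12\mathcal E(\boldsymbol\Delta^k)-\frac{\nu_k}\tau.
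$$

The second term on the right of (6) has conditional mean zero. By Hölder's inequality, Lemma A.3 and $a_k\le n$, the last two terms have conditional mean at most
$$
\big(60\sigma\bar Rn^{2-1/p}+3600L\bar R^2\min\{n,\tau\}^\beta\big)\big(\tfrac1n+e_k\big)=\tfrac1{4\eta}\big(\tfrac1n+e_k\big).
$$
Summing over $k$ and using Lemma A.2(a),
$$
\eta A_{n-1}\mathbb Ef_n+\mathbb E\sum_{k<n}\Big(\tfrac14\mathcal E(\boldsymbol\Delta^k)+\frac{\nu_k}\tau\Big)\le\tfrac58+\tfrac14\le1.\tag{7}
$$
All terms on the left are nonnegative. This proves the rate and $\mathbb E\sum_k\nu_k\le\tau$.

If a large step activates iteration $k$, then either $C_0^k\ne0$ or $\|\Delta_0^k\|_2>r_0$. In both cases $\nu_k+\tau\mathcal E(\boldsymbol\Delta^k)\ge1$. By (7), this happens at most $4\tau$ times in expectation. The coins add at most $\tau$. ∎

### A.4 Proof of Theorem 3

Assume $\sigma>0$, and set $\sigma'=\sigma/(2n^{1/p})$ and $\rho=\lceil d/2\rceil$. For $0<\alpha\le LR/2$, let $G$ be diagonal with its first $\rho$ entries equal to $\alpha\rho^{-1/q}$ and the others zero. Define
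$$
f(X)=\langle G,X\rangle+\tfrac\mu2\|X\|_2^2,\qquad\mu=\alpha\rho^{-\beta}/R.
$$
The smoothness constant is at most $\mu d^\beta\le L$. The minimizer $-G/\mu$ has Schatten-$p$ norm $R$ and value $-\alpha R/2$.

Given $U$ with $\|U\|_q\le\sigma'$, let the noise be $-(2n-1)U$ with probability $1/(2n)$ and $U$ otherwise, independently at each query. It has mean zero, and its $q$th moment is at most $2(2n)^{q-1}\sigma'^q=\sigma^q$. With probability at least $1/2$, every answer is $G+U+\mu X$, where $X$ is the query. We work on this event.

*Case $T>d/32$.* Take $\alpha=\min\{LR/2,\sigma'\}$ and $U=-G$. Every stored matrix is zero, so the error is $\alpha R/2$.

*Case $T\le d/32$.* Let $U$ be diagonal with $2T$ entries equal to $\sigma'(2T)^{-1/q}$, placed outside the support of $G$. Take
$$
\alpha=\min\big\{LR/2,\ \tfrac{\sigma'}6(\rho/2T)^{\beta/2}\big\},
$$
so that $\|U\|_2\ge6\|G\|_2$. Let $\Pi$ project onto the orthogonal complement of all right vectors stored during the run. Its corank is at most $T\le\rho/16$, so $\|U\Pi\|_2^2\ge\frac12\|U\|_2^2\ge16\|G\|_2^2$. Lemma A.4 applies with $h=1$.

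The space $\mathcal S$ contains $G+U$ and every stored outer product. By induction it contains every stored matrix. Hence
$$
f(\hat x)\ge-\tfrac12\|G\|_2\|\hat x\|_2+\tfrac\mu2\|\hat x\|_2^2\ge-\alpha R/8,
$$
and the error is at least $3\alpha R/8$. ∎

For Section 4.2, take $R=\rho^{1/p}R_\infty$ and $L=\rho^{-2/p}L_\infty$. Then $\|x^\star\|_\infty=R_\infty$, and the spectral smoothness constant is $\mu d\le L_\infty$.

### A.5 Proof of Theorem 2

Call a column *unseen* if it is zero in all answers so far. By induction on the operations of Definition 2, every stored matrix vanishes on unseen columns, and every stored right vector vanishes on their indices.

All smoothed maxima below have at most $4n+1$ arguments. Let $\omega\ge1$ bound their smoothness constants, with $\omega\lesssim\min\{p,\log(en)\}$.

Suppose that $F$ is convex and $L_0$-smooth, has a minimizer of norm at most $R_0$, and forces error $\epsilon_0$. Then $\frac{LR^2}{L_0R_0^2}F(R_0X/R)$ satisfies Assumption 1 and forces error $LR^2\epsilon_0/(L_0R_0^2)$. It thus suffices to bound the ratio $\epsilon_0/(L_0R_0^2)$.

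**Step 1: a bound valid for every $T$.** This is the standard chain. Let $N=n+1$. For $l\le N$, let $E_l$ be the matrix unit in column $l$ whose row is congruent to $l$ modulo $d$. Set
$$
F(X)=\Psi\big((\langle E_l,X\rangle-l)_{l\le N},\ -2N\big),
$$
which is $\omega$-smooth. By Lemma A.5, its gradient vanishes at $X^\star=-2N\sum_lE_l$, and $F(X^\star)\le-2N$. The rows of $X^\star$ are orthogonal, so $\|X^\star\|_p^2\le8N^3/\min\{N,d\}^\beta$.

If the columns after $l$ are unseen, the next answer vanishes on the columns after $l+1$. Hence column $N$ of the output is zero, and $F(\hat x)\ge-N-\frac12$. The ratio is
$$
\gtrsim\min\{n,d\}^\beta/(\omega n^2).\tag{8}
$$

For $\kappa\ge1$, put $Q=\kappa^\beta/(4608\ln^2(5\kappa))$. We have $\kappa^\beta/n^{1+2/p}=(\kappa n)^\beta/n^2$ and $\kappa n\le\max\{1,\kappa\}\min\{n,d\}$. So (8) proves the theorem unless $\kappa\ge1$ and $Q\ge1$. Assume these from now on. Then $T<d$, $d\ge4608n$ and $d'=d$.

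**Step 2: parameters.** Set
$$
h=\min\{n,\lfloor Q^{1/(2-\beta)}\rfloor\},\qquad m=\lceil T/n\rceil,\qquad K=\lceil2n/h\rceil+1,\qquad\rho=\lfloor d/(2K)\rfloor.
$$
Then $h\le\kappa$, $K\le4n/h$ and $\rho/m\ge h\kappa/16$. Consequently
$$
(\rho/m)^\beta\ge288\,h^2\ln^2(1+4h).\tag{9}
$$
In particular, $4h^2m\le\rho$ and $hm\le\rho/16$.

**Step 3: the masks.** In a $2\rho\times2\rho$ block, let $G$ be diagonal with its first $\rho$ entries equal to $\rho^{-1/q}$ and the others zero. Thus $\|G\|_q=1$ and $\|G\|_2^{-2}=\rho^\beta$. On the remaining coordinates, place diagonal matrices $U_1,\dots,U_h$ with disjoint supports, each with entries
$$
\gamma\,(m+l)^{-1/q},\qquad l=1,\dots,4hm,\qquad\text{where }\gamma=\frac1{\sqrt h\,\ln(1+4h)}.
$$
Since $\sum_l(m+l)^{-1}\le\ln(1+4h)$, we have $\|U_i\|_q\le h^{-1/2}$.

We claim that Lemma A.4 applies to every projector $\Pi$ of corank at most $hm$. Let $v_i$ be the sum of $1-\Pi_{ll}$ over the support of $U_i$, so that $\sum_iv_i\le hm$. Consider the first $\lceil2v_i\rceil+m\le4hm$ entries of $U_i$. Each is at least $\gamma(3(v_i+m))^{-1/q}$, and the corresponding $\Pi_{ll}$ sum to at least $v_i+m$. Hence $\|U_i\Pi\|_2^2\ge\frac{\gamma^2}9(v_i+m)^{-\beta}$. By concavity and (9),
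$$
\sum_i\|U_i\Pi\|_2^{-2}\le\frac{9h(2m)^\beta}{\gamma^2}\le\frac{\rho^\beta}{16},
$$
which proves the claim.

**Step 4: the objective.** On one block, define
$$
\phi(Y)=\langle G,Y\rangle+\tfrac12\sqrt{1+\|G\|_2^2\|Y\|_2^2}+\tfrac1h\Psi\big((h\langle U_i,Y\rangle-i)_{i\le h},\ -(h+1)\big).
$$
We have $\|G\|_2\|Y\|_2\le\sqrt2\|Y\|_p$ and $\|(\langle U_i,Y\rangle)_i\|_{\ell_p}\le h^{-1/2}\|Y\|_p$. So $\phi$ is convex, $3$-Lipschitz and $(\omega+1)$-smooth. Its last term is always at least $-5/2$. Therefore
$$
\phi(0)\le\tfrac12,\qquad\phi(Y)\ge-\tfrac52\quad\text{whenever }|\langle G,Y\rangle|\le\tfrac12\|G\|_2\|Y\|_2.\tag{10}
$$

Let $X_1,\dots,X_K$ be disjoint $2\rho\times2\rho$ diagonal blocks of $X$, and set
$$
F(X)=\Psi\big((\phi(X_j)-4j)_{j\le K},\ -8K\big).
$$
This function is convex because $\Psi$ is convex and nondecreasing. A perturbation $\Delta$ moves the arguments by at most $3\|\Delta\|_p$ in $\ell_p$. Composing the quadratic upper bounds, and using that $\nabla\Psi$ is a probability vector, gives a smoothness constant of at most $9\omega+\omega+1\le11\omega$.

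Let $X^\star$ be block diagonal with every block equal to $-16K\rho^\beta G$. Then $\|X^\star\|_p=16K^{1+1/p}$ and $\phi(X_j^\star)\le\frac12-8K$. Only the last argument of the outer $\Psi$ has positive weight there. Thus $X^\star$ is a minimizer, and $F(X^\star)\le-8K$.

In contrast, if $X_K=0$, then (10) gives $F(X)\ge-4K-3$, so the error is at least $K$.

**Step 5: each block is expensive.** The answers are block diagonal. Say that block $j$ *opens* at the first query whose answer is nonzero on it. Until then its columns are unseen. By Lemma A.5, block $j+1$ can open at a query $X$ only if
$$
\phi(X_j)<\phi(0)-3\le-\tfrac52.\tag{11}
$$
In particular $X_j\ne0$, so the blocks open in order at distinct queries.

Suppose that block $j$ opens at query $k$, that block $j+1$ opens at query $k'\le k+h$, and that at most $hm$ products occur in between. We derive a contradiction.

By induction on $i$, at query $k+i<k'$ the columns of $U_{i+1},\dots,U_h$ in block $j$ are unseen. Indeed, argument $i+1$ of the inner $\Psi$ then equals $-(i+1)$, and all later arguments are at most $-(i+2)$. These have weight zero, including the constant last argument. Block $j$ of the answer is therefore a multiple of
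$$
\sum_{l\le i+1}\theta_l(G+U_l)+cX_j\tag{12}
$$
for a probability vector $\theta$ and a scalar $c$. This also completes the induction.

Restrict the right vectors stored before query $k'$ to the coordinates of block $j$, and let $\Pi$ project onto the orthogonal complement of these restrictions. Vectors stored before query $k$ vanish there, so $\Pi$ has corank at most $hm$.

The space $\mathcal S$ of Lemma A.4 contains block $j$ of every outer product formed so far. By (12) and induction, it contains block $j$ of every stored matrix, including query $k'$. Step 3 and (10) now contradict (11).

**Step 6: counting.** Each passage from one block to the next takes more than $h$ queries or more than $hm$ products. There are thus fewer than $n/h+T/(hm)\le2n/h\le K-1$ passages, and block $K$ never opens. By Step 4, the ratio is
$$
\gtrsim\frac1{\omega K^{1+2/p}}\gtrsim\frac1\omega\Big(\frac hn\Big)^{1+2/p}\gtrsim\frac1\omega\min\Big\{1,\frac Q{n^{1+2/p}}\Big\},
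$$
where we used $2-\beta=1+2/p$. ∎

### A.6 Proof of Corollary 4

The lower bound is the larger of the bounds in Theorems 2 and 3.

For the upper bound, we may assume $T\le d$. The output $0$ has error at most $LR^2/2$, which handles the first branch of (2). For the second, run (3) with
$$
\tau=cT/\log^2(ed),\qquad\bar R=2R(d/\tau)^{\beta/2},
$$
where $c$ is a small absolute constant. Compute the trims by Lemma A.1 with $\delta=1/(45d(J+1))$. Stop and output $0$ if the budget $T$ would be exceeded.

Couple this run with an ideal run that never stops and replaces each failed trim by an exact one. Theorem 1 applies to the ideal run, which makes at most $5\tau(J+1)$ calls to the routine in expectation. Each of the following events then has probability at least $8/9$:

- No call fails, since each fails with conditional probability at most $\delta$.
- The number of calls plus the total rank is at most $54\tau(J+1)$, by Markov's inequality.
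- The error is at most nine times its expectation, by Markov's inequality.

On their intersection, the ideal run uses $O(\tau\log^2(ed))\le T$ products, and the two runs coincide. With probability at least $2/3$, the error is therefore
$$
\lesssim\frac{LR^2}{n^{1+2/p}}\Big(\frac d{\max\{n,\tau\}}\Big)^\beta+\frac{\sigma R}{n^{1/p}}\Big(\frac d\tau\Big)^{\beta/2},
$$
which is at most $O(\log^2(ed))$ times the second branch of (2). ∎
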